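# Universal Cross: Quasi-optimal Tensor Completion in Every Basis-free Format

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Cross scheme of Zhang (2019) recovers a nondegenerate tensor of low Tucker rank from as many entries as it has degrees of freedom. We show that essentially this sample size suffices, with arbitrary noise and without nondegeneracy, in every *format*. A format is a class of tensors defined by a semialgebraic condition on all their mode-wise projections of one fixed size. Examples are the Tucker, CP and tensor network models, and the Zariski closures of bounded slice rank and partition rank.

Fix a format with $D$ degrees of freedom, and use the mean squared, mean absolute or Hamming loss. Our algorithm reads $D+\mathrm{poly}(1/\varepsilon)$ noisy entries in two rounds. With high probability it returns a member of the format whose error is at most a constant times the size of the noise, plus $\varepsilon$. The side lengths must exceed a constant times $1/\varepsilon$ and, except under the Hamming loss, the true entries must lie in $[-1,1]$. Under the Hamming loss, every procedure needs $(1-\varepsilon)D$ entries.

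We also prove that every tensor has a quasi-optimal cross approximation in every format, and that every format satisfies a removal lemma with polynomial bounds. The constants depend only on the format and the loss, but they are very large.

## 1. Introduction

Large multiway arrays can seldom be measured or stored in full, so one fits a low-rank model to a small part of their entries. Matrices have a single notion of rank, but tensors have many. These include the Tucker, CP and block-term ranks, the bond dimensions of tensor networks, and the slice and partition ranks. Sampling schemes and their analyses have so far been developed one model at a time.

Under uniform sampling, the standard efficient methods for order-3 tensors of side $p$ use about $p^{3/2}$ entries. Barak and Moitra (2016) gave evidence that this is necessary under noise. Far fewer entries suffice when their positions can be chosen. Zhang (2019) measured a small subtensor, the *body*, together with fibers through it, the *arms*. When their intersections have full rank, his method recovers a tensor of Tucker rank $(r_1,r_2,r_3)$ from
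$$r_1r_2r_3+\sum_{t=1}^3 r_t(p_t-r_t)$$
entries, which is the dimension of the model. His error bounds require the nonzero singular values of the sampled blocks to dominate the noise. Other designs of nearly linear size include adaptive sampling (Krishnamurthy and Singh, 2013), slice sampling for the CP model (Haselby et al., 2024) and wedge sampling (Luo et al., 2026). Each relies on a particular decomposition and on incoherence or nondegeneracy conditions.

This paper asks whether the success of Cross depends on the Tucker model at all. Can every low-rank model be completed stably from about as many entries as it has degrees of freedom?

We give a positive answer for every fixed format, in the sense of Definition 1. Let $D$ be the dimension of the format at the given side lengths.

1. **Approximation.** Every tensor has a cross approximation that lies in the format and is within a constant factor of the best one. It uses $(1+o(1))D$ entries as the sides grow, and a bounded number of coefficients (Theorem 1).
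2. **Completion.** Up to an additive error $\varepsilon$, such an approximation can be found from $D+\mathrm{poly}(1/\varepsilon)$ entries (Theorem 2). The sides must be at least $C/\varepsilon$. The signal must be bounded unless the loss is the Hamming loss. No singular value gap or condition number appears.
3. **Optimality.** Under the Hamming loss, $(1-\varepsilon)D$ entries are necessary (Theorem 3).
4. **Testing.** If a tensor is $\varepsilon$-far from the format in Hamming distance, a $\mathrm{poly}(\varepsilon)$ fraction of its subtensors of a fixed size are outside the format (Theorem 4).

These results cover models in which every matricization has full rank. Their constants grow extremely fast with the order and the ranks, so we do not propose the algorithm for practical use.

Our work is also related to several topics outside completion. Quasi-optimal cross approximations are known for matrices (Goreinov and Tyrtyshnikov, 2001; Zamarashkin and Osinsky, 2018). Related bounds exist for Tucker tensors (Oseledets et al., 2008; Cortinovis and Kressner, 2020) and tensor trains (Savostyanov, 2014). Those proofs use minors of low-rank matricizations. Bringmann et al. (2017) studied matrix approximation under the Hamming loss. Testers are known for matrix rank (Krauthgamer and Sasson, 2003) and for rank-one sign tensors (Dinur and Golubev, 2019). Karam (2022), Briët and Castro-Silva (2022) and Blatter et al. (2022) showed that high rank, or the failure of a basis-free property, is visible in subtensors. Their results do not concern the distance to the property.

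The proof borrows three ideas.

- Differentiating an equation and solving it for one entry is the method of Draisma (2019) and Bik, Draisma and Eggermont (2019). For closed formats, the noiseless case of Theorem 1 is close to the shift theorem of Bik, Draisma, Eggermont and Snowden (2023).
- Repeatedly splitting combinations of low rank is the usual regularization procedure (Green and Tao, 2009). The universality of its output goes back to Kazhdan and Ziegler (2020) and Bik, Danelon, Draisma and Eggermont (2022).
- Our averaging over bodies is modelled on volume sampling (Deshpande et al., 2006).

The new step is to make the algebraic elimination stable. We choose the derivative according to the noise level, and we carry the resulting remainder exactly through the induction so that the output stays in the format.

Section 2 defines formats, the measurements and the algorithm. Section 3 states the results, and Section 4 discusses their limits. All proofs are in the Supplement.

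## 2. Universal Cross Measurements & Completion: Methodology

### 2.1 Basic Notations and Preliminaries

Fix an order $d\ge2$. Write $[n]=\{1,\dots,n\}$ and $p=(p_1,\dots,p_d)$. For an integer $b$, let $p+b=(p_1+b,\dots,p_d+b)$.

A tensor with *mode set* $S\subseteq[d]$ is a real function on $\prod_{t\in S}[p_t]$, and its order is $|S|$. If $A$ and $B$ have disjoint mode sets, $A\otimes B$ is their product as functions.

Fix an integer $q\ge0$, with the convention $0^0=0$. The *loss* $\ell(T)$ is the average of $|T(i)|^q$ over all positions $i$. Thus $q=2$ gives the mean squared loss and $q=1$ the mean absolute loss. The case $q=0$ is the Hamming loss, the fraction of nonzero entries. We have
$$\ell(A\otimes B)=\ell(A)\ell(B),\qquad \ell(cT)=|c|^q\ell(T),\qquad \ell\Big(\sum_{j=1}^kT_j\Big)\le k^q\sum_{j=1}^k\ell(T_j).\tag{2.1}$$

A *restriction* of $X$ is a mode product $X\times_1E_1\cdots\times_dE_d$ with arbitrary matrices $E_t\in\mathbb R^{n_t\times p_t}$. It has *side $m$* if every $n_t$ equals $m$. Subtensors are restrictions, even when indices are repeated.

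**Definition 1 (Format).** Let $\mathcal P_0$ be a semialgebraic set of order-$d$ tensors of side $m$ that contains $0$. The *format* $\mathcal P$ consists of the order-$d$ tensors all of whose restrictions of side $m$ lie in $\mathcal P_0$. We write $\mathcal P(p)$ for its members of size $p$, and $D(p)=\dim\mathcal P(p)$ for the degrees of freedom.

A format is closed under restriction, and each $\mathcal P(p)$ is semialgebraic by quantifier elimination. We use Bochnak et al. (1998) for standard semialgebraic facts. There are two main sources of examples.

*Models of bounded Tucker rank.* Consider a semialgebraic class that is closed under restriction and has all Tucker ranks at most $r$. It is the format defined by its members of side $m=r+1$. Indeed, a Tucker rank above $r$ is visible in a subtensor of side $m$. Any other tensor is a restriction of one of its own restrictions of side $m$. This covers Tucker rank, real CP rank, border rank, block-term models, and tensor networks with a fixed graph and fixed bond dimensions.

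*Closed models.* Draisma (2019) proved that descending chains of Zariski closed classes that are closed under restriction stabilize. Every such class is therefore a format; see also Blatter et al. (2022, Remarks 1.3.4 and 1.6.3). In particular, the Zariski closure of any semialgebraic class closed under restriction is a format with the same degrees of freedom. An example is the closure of the class
$$X_{ijkl}=\sum_{s=1}^r\big(A^s_{ij}B^s_{kl}+C^s_{ik}E^s_{jl}+F^s_{il}G^s_{jk}\big).$$
At side $p$ it has at most $6rp^2$ degrees of freedom, while all matricizations of its generic members have full rank.

### 2.2 Universal Cross Measurements

A *body with $b$ slots* is a family $\Omega$ of lists $\Omega_t\in[p_t]^b$, one for each mode. A random body has independent uniform indices.

A *label* is a word $a\in\{*,1,\dots,b\}^d$ whose mode set $S_a=\{t:a_t=*\}$ is nonempty. The *arm* $Y^a$ is obtained from $Y$ by fixing the index of each mode $t\notin S_a$ at $\Omega_t(a_t)$. The other indices are called *running*. An arm may thus be a fiber, a slice, or a piece of higher order. For a set $J$ of labels, write $Y^J=(Y^a)_{a\in J}$.

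**Definition 2 (Free arms).** For $n=(n_1,\dots,n_d)$, use the body $\Omega_t=(1,\dots,b)$ on tensors of size $n+b$. Map $X\in\mathcal P(n+b)$ to the entries of $X^J$ whose running indices all exceed $b$. The set $J$ is *free* if this map has Zariski dense image for every $n$.

Comparing dimensions, a free set satisfies
$$\sum_{a\in J}\prod_{t\in S_a}n_t\le D(n+b).\tag{2.2}$$
Freeness is unaffected by renaming slots or by adding or removing unused ones. This is because $\mathcal P$ is closed under permuting slices, deleting slices and inserting zero slices.

**Definition 3 (Formulas).** Let $x_\beta$ be symbols with nonempty mode sets $S_\beta$. A *formula* with mode set $S$ is a linear combination of products $x_{\beta_1}\otimes\dots\otimes x_{\beta_k}$ whose mode sets partition $S$. A formula with mode set $[d]$ is *admissible* if its value lies in $\mathcal P_0$ whenever tensors of side $m$ are substituted for the symbols.

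Evaluating a formula commutes with restriction. An admissible formula therefore takes values in $\mathcal P$ for inputs of every size.

Our estimators have the form $F(Y^J)$, with $J$ free and $F$ admissible. For example, Zhang's noiseless estimator at its minimal sample size is a linear combination of products of three fibers. The coefficients are computed from the body.

### 2.3 Recovery Algorithm

A pilot sample, whose size does not depend on $p$, selects the body and the formula. Only the selected arms are then measured. The parameters $b,K,n,M,\eta$ are specified in the proof of Theorem 2.

**Algorithm 1 (Universal Cross).** If $q\ge1$, truncate every entry that is read to $[-1,1]$.

- **(Step 1: Pilot Sample)** Draw $K$ random bodies and $n$ uniform positions $i^1,\dots,i^n$, all independently. For each body, read $Y^a(i^j)$ for every label $a$ and every $j$. This includes $Y(i^j)$.
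- **(Step 2: Selection)** Consider all drawn bodies, all free sets $J$, and all admissible formulas $F$ whose coefficients $\theta$ satisfy $|\theta|^q\le M$. Among these, minimize
$$\frac1n\sum_{j=1}^n\big|F(Y^J)(i^j)-Y(i^j)\big|^q$$
to within $\eta$.
- **(Step 3: Arm Measurements)** Read the entries of the selected arms whose running indices all exceed $b$. Set their other entries to zero.
- **(Step 4: Assembling)** Return $F$ and these arms. They represent the estimate $\hat X$, the value of $F$ on the arms.

Each entry of $\hat X$ can be evaluated in constant time.

We count exact real operations, including comparisons and extraction of real roots of polynomials of bounded degree. The free sets and the semialgebraic sets of admissible coefficients are finite data that depend only on $\mathcal P$ and $q$. We treat them as part of the algorithm.

## 3. Theoretical Analysis

In Theorems 1 and 2, the constants $b$ and $C$ depend only on $\mathcal P$ and $q$. The first result places no condition on the signal or the noise.

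**Theorem 1 (Quasi-optimal Cross approximation).** *For every $X\in\mathcal P(p)$ and every tensor $Y$ of size $p$, there are a body with $b$ slots, a free set $J$ and an admissible formula $F$ such that*
$$F(Y^J)\in\mathcal P(p),\qquad \ell\big(F(Y^J)-X\big)\le C\,\ell(Y-X).$$
*The arms $Y^J$ contain at most $D(p+b)\le D(p)\prod_t(1+b/p_t)$ entries.*

With $Y=X$, this represents every member of $\mathcal P$ exactly through its own arms. With $X$ a nearly best approximation of $Y$, it shows that a cross of $Y$ is within a constant factor of optimal.

A good body can be rare, as it is for a tensor with a single nonzero entry. Finding one from few entries therefore requires an additive error.

**Theorem 2 (Noisy completion).** *Let $X\in\mathcal P(p)$ and $Y=X+Z$, where $Z$ is any fixed tensor. If $q\ge1$, assume $\max_i|X(i)|\le1$. Let $\varepsilon,\delta\in(0,1)$, assume $\min_tp_t\ge C/\varepsilon$, and put $Q=(2\varepsilon^{-1}\log(4/\delta))^C$.*

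*Algorithm 1 reads at most $D(p)+Q$ entries and uses $O(D(p)+Q)$ operations. Its output $\hat X$ lies in $\mathcal P(p)$, and with probability at least $1-\delta$,*
$$\ell(\hat X-X)\le C\,\ell(Z)+\varepsilon.$$

**Remark 1.** For $q=0$, the tensor $X$ is an arbitrary member of the format. An adversary may overwrite any fraction $\alpha$ of its entries before the sampling begins. The output is then exactly correct on all but a fraction $C\alpha+\varepsilon$ of the entries.

**Remark 2.** The design becomes nonadaptive if Step 3 is carried out for all $K$ bodies and all free sets. The sample size is then $O(Q\,D(p)+Q)$.

The leading term $D(p)$ is optimal under the Hamming loss.

**Theorem 3 (Lower Bound).** *Suppose $D(p)\ge1$. There is a distribution on $\mathcal P(p)$ with the following property. Every measurable procedure that reads at most $n$ noiseless entries of $X$ is almost surely wrong on at least a fraction $1-n/D(p)$ of the entries. The procedure may be adaptive and randomized.*

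For a fixed confidence level and sides at least $C/\varepsilon$, the sample complexity of completion to Hamming error $\varepsilon$ thus lies between $(1-\varepsilon)D(p)$ and $D(p)+\mathrm{poly}(1/\varepsilon)$.

Finally, the model itself can be checked from a body alone. A random subtensor of side $n$ uses $n$ independent uniform indices in each mode.

**Theorem 4 (Removal lemma).** *There are constants $C_1,C_2$, depending only on $m$ and $d$, with the following property. Let $\varepsilon\in(0,1)$, and suppose $Y$ differs from every member of $\mathcal P(p)$ in at least a fraction $\varepsilon$ of its entries.*

*(a) For $n\ge C_1$, a random subtensor of side $n$ lies in $\mathcal P$ with probability at most $n^{C_1}(1-\varepsilon)^{n-C_1}$.*

*(b) A random subtensor of side $C_1$ lies outside $\mathcal P$ with probability at least $(\varepsilon/2)^{C_2}$.*

*Both statements hold even if $\mathcal P_0$ is not semialgebraic.*

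**Remark 3.** Part (a) gives a test that inspects a subtensor of side $O(\varepsilon^{-1}\log(2/\varepsilon))$ and never rejects a member of $\mathcal P$. In general this side is optimal up to the logarithm. A matrix can be $\varepsilon$-far from rank one because of a fraction $2\varepsilon$ of its rows.

## 4. Discussions

The results show that near-minimal sample size and stability follow from invariance under mode products, with no need for a particular decomposition. Three questions remain.

First, our constants come from a nested recursion, and we give no useful bound on them. We do not know whether they can be made polynomial in $m$ for fixed $d$.

Second, Theorem 2 treats the noise as arbitrary and does not average it. For independent noise of variance $\sigma^2$ and $n\gg D$ measurements, one would hope for a squared error of order $\sigma^2D/n$. We do not prove such a bound.

Third, our lower bound concerns only the Hamming loss. The exact leading constant under the other losses is left open.

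# Supplement

## A. Proofs

### A.1 The Main Proposition

A *tuple* $T=(T_\beta)$ is a finite list of tensors with nonempty mode sets $S_\beta$ and common side lengths. Its *type* is the list of mode sets. A restriction of a tuple applies the same matrix $E_t$ to every component that has mode $t$. A tuple is *universal* if every tuple of the same type and side $m$ is one of its restrictions.

Arms of a component are defined as in Section 2.2, using only its own modes. An arm or label is *proper* if it fixes at least one index.

The *profile* of a tuple is $(N_d,\dots,N_1)$, where $N_s$ counts its components of order $s$. Profiles are well ordered lexicographically. Replacing a component by finitely many components of lower order lowers the profile. In our inductions, the number of new components is bounded in terms of the current profile. Each profile thus leads to finitely many smaller ones, and constants can be defined by recursion.

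A tensor has *partition rank at most $R$* if it is a sum of at most $R$ products $A\otimes B$ of tensors of positive order (Naslund, 2020). For a tensor of order one, this means that it is zero. A tuple is *$R$-regular* if no nontrivial linear combination of components with a common mode set has partition rank at most $R$.

The *height* $\mathrm{ht}(T)$ is $\max_i|T(i)|^q$. The height of a formula is the largest $|\theta|^q$ among its coefficients $\theta$. When $q=0$, all heights are at most one.

The constant $C$ may change from line to line. It never depends on the side lengths, the tensors, or the parameter $H$ below. Since $H\ge2$, constant factors can be absorbed into $H^C$.

**Proposition 1.** *Fix a function $R:\mathbb N\to\mathbb N$. For each profile there is a constant $C$ with the following property.*

*Let $H\ge2$. Let $X=(X_\beta)$ and $Y=(Y_\beta)$ be tuples of a common type with this profile, with all heights at most $H$. Let the tolerances $\tau_\beta\in[1/H,H]$ satisfy $\ell(Y_\beta-X_\beta)\le\tau_\beta$.*

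*Draw a random body with $C$ slots. With probability at least $H^{-C}$, there are tuples $X^*,Y^*$ of a common type with $N^*\le C$ components, and formulas $G_\beta$ of height at most $H^C$, such that:*

1. *$X^*$ is $R(N^*)$-regular;*
2. *for each $j$, either $Y_j^*=0$, or $(X_j^*,Y_j^*)=(X_\beta^a,Y_\beta^a)$ for some $\beta$ and some label $a$;*
3. *$G_\beta(X^*)=X_\beta$ and $\ell(G_\beta(Y^*)-X_\beta)\le C\tau_\beta$ for every $\beta$.*

*Proof.* We use induction on the profile. Let $N$ be the number of components. If $X$ is $R(N)$-regular, take $X^*=X$, $Y^*=Y$ and $G_\beta=x_\beta$. Assume now that it is not.

(*Step 1.*) There is a combination $L=\sum_{\beta\in\Lambda}c_\beta X_\beta$ of partition rank at most $R(N)$. Here $\Lambda$ is nonempty, all $c_\beta\ne0$, and the components share a mode set $S$. Choose $\gamma\in\Lambda$ that maximizes $|c_\beta|^q\tau_\beta$, and rescale so that $c_\gamma=1$. Then
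$$|c_\beta|^q\tau_\beta\le\tau_\gamma,\qquad |c_\beta|^q\le H^2\qquad(\beta\in\Lambda).\tag{A.1}$$

If $|S|=1$, then $L=0$. In that case, delete $\gamma$, apply the induction hypothesis, and put $G_\gamma=-\sum_{\beta\in\Lambda\setminus\{\gamma\}}c_\beta G_\beta$. The claim follows from (A.1) and (2.1). We may therefore assume $|S|\ge2$.

(*Step 2.*) Define the nonnegative tensor
$$W(i)=\sum_{\beta\in\Lambda}|c_\beta|^q\,|Y_\beta(i)-X_\beta(i)|^q.$$
Its average is at most $N\tau_\gamma$. Its entries and $\mathrm{ht}(L)$ are at most $H^C$.

Apply Lemma 4 to an initial block of slots, with a power of $H$ in place of $H$. With probability at least $H^{-C}$ we obtain a formula $F$ of height at most $H^C$ in the proper labels. For some $\eta=H^{-C}$ and every $\kappa\ge1$, it satisfies
$$\ell(T_a-L^a)\le\kappa\big(\mathrm{avg}(W^a)+\eta\big)\text{ for all }a\quad\Longrightarrow\quad\ell\big(F((T_a)_a)-L\big)\le C\kappa^d\tau_\gamma.\tag{A.2}$$

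In particular, the remainder $V=L-F((L^a)_a)$ has $\ell(V)\le C\tau_\gamma$. It has height at most $H^C$, and it is a formula in boundedly many tensors of order less than $|S|$. Lemma 5 gives $V=\sum_{k\le C}A_k\otimes B_k$, with $\ell(A_k)\ell(B_k)\le C\tau_\gamma$ and all heights at most $H^C$. Thus we have the exact identity
$$X_\gamma=F\Big(\Big(\sum_{\beta\in\Lambda}c_\beta X_\beta^a\Big)_a\Big)+\sum_kA_k\otimes B_k-\sum_{\beta\in\Lambda\setminus\{\gamma\}}c_\beta X_\beta.\tag{A.3}$$

(*Step 3.*) Choose $\eta'=H^{-C'}$, with the constant $C'$ so large that
$$NH^2\eta'\le\eta,\qquad \eta'\big(\mathrm{ht}(A_k)+\mathrm{ht}(B_k)+1\big)\le\tau_\gamma\quad\text{for all }k.$$
Delete component $\gamma$, keep the others, and add the following components.

| Signal | Observation | Tolerance |
|---|---|---|
| $X_\beta^a$, for $\beta\in\Lambda$ and $a$ proper | $Y_\beta^a$ | $\ell(Y_\beta^a-X_\beta^a)+\eta'$ |
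| $A_k$ | $0$ | $\ell(A_k)+\eta'$ |
| $B_k$ | $0$ | $\ell(B_k)+\eta'$ |

The profile has decreased, and the hypotheses hold with $H^C$ in place of $H$. Condition on the initial slots and apply the induction hypothesis to fresh slots. The total success probability is still at least $H^{-C}$.

Property 1 is inherited. Property 2 holds because an arm of an arm is an arm, and an arm of zero is zero. Define $G_\gamma$ by substituting into (A.3) the formulas given by the induction. Then $G_\gamma(X^*)=X_\gamma$, and $G_\gamma$ has height at most $H^C$.

(*Step 4.*) It remains to bound the error for $\gamma$. For a signal of the new tuple, let a hat denote the value of its formula at $Y^*$. Put $T_a=\sum_{\beta\in\Lambda}c_\beta\widehat{X_\beta^a}$. By the induction hypothesis,
$$\ell(T_a-L^a)\le C\sum_{\beta\in\Lambda}|c_\beta|^q\big(\ell(Y_\beta^a-X_\beta^a)+\eta'\big)\le C\big(\mathrm{avg}(W^a)+\eta\big).$$
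Hence (A.2) gives $\ell(F((T_a)_a)-L)\le C\tau_\gamma$. Also,
$$\ell(\hat A_k\otimes\hat B_k)\le C\big(\ell(A_k)+\eta'\big)\big(\ell(B_k)+\eta'\big)\le C\tau_\gamma.$$
Finally,
$$G_\gamma(Y^*)-X_\gamma=\big(F((T_a)_a)-L\big)+\sum_k\hat A_k\otimes\hat B_k-\sum_{\beta\in\Lambda\setminus\{\gamma\}}c_\beta(\hat X_\beta-X_\beta).$$
By (A.1), each term in the last sum has loss at most $C\tau_\gamma$. Now (2.1) gives property 3. $\square$

### A.2 Proof of Theorem 1

Let $R(N)$ bound the numbers of monomials of the following forms from Lemma 3:

- the forms $f_I$, for all types $I$ with at most $N$ components;
- the forms $f_J$, for all non-free sets $J$ with at most $N$ labels.

There are finitely many such types, and finitely many such sets up to renaming slots. So $R(N)$ is finite.

Apply Proposition 1 to the one-component tuples $X$ and $Y$, with tolerance $\tau$. On its success event, $X=G(X^*)$. By Lemmas 2 and 3(a), the tuple $X^*$ is universal. Every tuple $T$ of the same type and side $m$ is thus a restriction of $X^*$. Then $G(T)$ is a restriction of $X$ of side $m$, so it lies in $\mathcal P_0$. Hence $G$ is admissible.

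For each component with $Y_j^*\ne0$, choose a label given by property 2, and let $J$ be the set of these labels. They are distinct, since a regular tuple has no repeated component. The subtuple $X^J$ is $R(N^*)$-regular. By Lemmas 2 and 3(c), the set $J$ is free.

Set all the other symbols of $G$ to zero. This gives an admissible formula $F$ with $F(Y^J)=G(Y^*)$. We have proved the following statement, for constants $b$ and $C_0$.

> **(A.4)** Let $X\in\mathcal P(p)$ and $Y$ have heights at most $H$, where $H\ge2$. Let $\tau\in[1/H,H]$ satisfy $\ell(Y-X)\le\tau$. With probability at least $H^{-C_0}$, a random body with $b$ slots admits a free $J$ and an admissible $F$ of height at most $H^{C_0}$ with $\ell(F(Y^J)-X)\le C_0\tau$.

If $Y\ne X$, apply (A.4) with $\tau=\ell(Y-X)$ and $H$ large enough. If $Y=X$, apply its $q=0$ version with $C_0\tau<1/\prod_tp_t$. This forces $F(X^J)=X$. We take $b$ large enough for both versions.

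The number of entries is at most $D(p+b)$ by (2.2). The comparison with $D(p)$ is proved in Section A.4. $\square$

### A.3 Proof of Theorem 2

For $q\ge1$, truncation does not increase $|Y(i)-X(i)|$. So for every $q$ we may assume that $X$ and $Y$ have height at most one. Put $\alpha=\ell(Y-X)$, which is at most $\min\{\ell(Z),2^q\}$.

Let $\eta=c\varepsilon$ for a small constant $c$. Take $b$ and $C_0$ from (A.4), and set
$$H=2^{q+1}/\eta,\qquad M=H^{C_0},\qquad K=\lceil H^{C_0}\log(2/\delta)\rceil.$$
Apply (A.4) with $\tau=\alpha+\eta$. With probability at least $1-\delta/2$, some candidate in Step 2 satisfies $\ell(F(Y^J)-Y)\le C(\alpha+\eta)$.

*Accuracy of the pilot sample.* Condition on the bodies, and take $n=\lceil H^C\log(2/\delta)\rceil$ with $C$ large. We claim that with probability at least $1-\delta/2$, the empirical loss of every candidate is within $\eta$ of $\ell(F(Y^J)-Y)$.

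There are $O(K)$ choices of a body and a free set. For each choice, $F(Y^J)(i)$ is linear in the coefficient vector of $F$, which has bounded dimension $k$.

If $q\ge1$, the loss at one position is at most $H^C$ and is $H^C$-Lipschitz in the coefficients. The claim follows from Hoeffding's inequality and a union bound over a grid of $H^C$ points.

If $q=0$, the sets of correctly fitted positions are zero sets of functions in a vector space of dimension at most $k+1$. They have VC dimension at most $k+1$. The claim follows from the Vapnik–Chervonenkis inequality and a union bound.

*Error.* On these two events, the selected candidate satisfies $\ell(F(Y^J)-X)\le C(\alpha+\eta)$ by (2.1). The output $\hat X$ equals $F(Y^J)$ where all indices exceed $b$, and it is zero elsewhere. Since $\mathrm{ht}(X)\le1$,
$$\ell(\hat X-X)\le C(\alpha+\eta)+\sum_tb/p_t\le C\ell(Z)+\varepsilon.$$
The last step uses a small enough $c$ and the lower bound on the sides. Admissibility gives $\hat X\in\mathcal P(p)$.

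*Cost.* Step 1 reads at most $Kn(b+1)^d\le Q$ entries. Step 3 reads at most $D(p)$ entries, by (2.2) with sides $p_t-b$.

For Step 2 with $q\ge1$, divide the cube of allowed coefficients into $H^C$ cells on which the loss varies by at most $\eta$. Try one admissible point from each cell that contains one.

For $q=0$, each test position gives a linear equation in the coefficients. For every set of at most $k$ equations, try one admissible solution if there is one. The equations satisfied by an optimal point are implied by at most $k$ of them, so this finds an optimum.

In both cases, each point is chosen from a semialgebraic set of bounded description size. Quantifier elimination does this in a bounded number of operations. Step 2 therefore costs $O(Q)$. $\square$

### A.4 Proof of Theorem 3

Write $D=D(p)$. The set $\mathcal P(p)$ contains a connected semialgebraic analytic manifold $\mathcal M$ of dimension $D$. Its Zariski closure $\mathcal V$ is irreducible of dimension $D$. So $\mathcal V$ is a component of the Zariski closure of $\mathcal P(p)$.

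The group $\prod_t\mathrm{GL}_{p_t}$ is Zariski irreducible and preserves that closure, so it preserves $\mathcal V$. In particular, algebraic independence of entries on $\mathcal V$ is invariant under permuting the indices in each mode.

For a set $A$ of positions, let $\mathrm{rk}(A)$ be the transcendence degree of those entries on $\mathcal V$. It equals the rank of their differentials at almost every point of $\mathcal M$. Fix an independent set of $D$ positions. Each permuted copy of it meets $A$ in at most $\mathrm{rk}(A)$ positions. Averaging over the permutations gives
$$\mathrm{rk}(A)\ge D\,|A|\Big/\prod_tp_t.\tag{A.5}$$

Draw $X$ from a density on $\mathcal M$, and condition on the internal randomness of the procedure. Fix a set $B$ of at most $n$ positions. On the event that $B$ is the set that is read, the output is a measurable function of $X_B$. Let
$$A=\{i:\mathrm{rk}(B\cup\{i\})=\mathrm{rk}(B)\}.$$
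Then $\mathrm{rk}(A)\le n$. By (A.5), the set $A$ contains at most a fraction $n/D$ of the positions.

Let $i\notin A$. Near almost every point of $\mathcal M$, the constant rank theorem gives local coordinates with two properties: one coordinate is $X(i)$, and $X_B$ depends only on the others. By Fubini's theorem, $X(i)$ equals a given measurable function of $X_B$ with probability zero. There are finitely many pairs $(B,i)$, which proves the theorem.

To finish the proof of Theorem 1, apply (A.5) at size $p+b$ to a box $A$ of size $p$. Its entries form a member of $\mathcal P(p)$, so $\mathrm{rk}(A)\le D(p)$. Hence $D(p+b)\le D(p)\prod_t(1+b/p_t)$. $\square$

### A.5 Proof of Theorem 4

Use $q=0$, and choose $R$ as in Section A.2 but only for the forms $f_I$. All constants then depend only on $m$ and $d$. The argument of Section A.2 shows that every $W\in\mathcal P$ equals $F(W^J)$ for some body with $b$ slots, some set $J$ and some admissible $F$. This does not use semialgebraicity.

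(a) Let $i^1,\dots,i^n$ be independent uniform positions. The random subtensor is
$$W(j_1,\dots,j_d)=Y(i_1^{j_1},\dots,i_d^{j_d}).$$
For a body $\Omega$ of $Y$, let $\psi_\Omega(i)\in\mathbb R^k$ list the values at $i$ of all products of arms whose mode sets partition $[d]$. Here $k$ is a constant, and one coordinate is $Y(i)$.

Suppose $W\in\mathcal P$, and write $W=F(W^J)$. The body of $W$ gives a body $\Omega$ of $Y$ built from at most $db$ sample points. The function $Y-F(Y^J)$ is a linear functional of $\psi_\Omega$. It vanishes at every $i^j$, by the representation of the diagonal entries $W(j,\dots,j)$. It is nonzero on at least a fraction $\varepsilon$ of all positions, because $F(Y^J)\in\mathcal P(p)$.

So the span of the vectors $\psi_\Omega(i^j)$ misses $\psi_\Omega(i)$ for at least a fraction $\varepsilon$ of all $i$. This span is generated by $k$ of the sample vectors.

Put $s=db+k$. There are at most $n^s$ ways to name the sample points that give the body and the generators. Fix one way and condition on those points. If their span misses a fraction $\varepsilon$ of the positions, all remaining sample points fall in it with probability at most $(1-\varepsilon)^{n-s}$. A union bound proves (a) for any $C_1\ge s$.

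(b) We first show that every tensor $W$ has a subtensor of bounded side with the same restrictions of side $m$. Proposition 1 gives $W=G(X^*)$, with $X^*$ regular and of a type $I$ from a finite list. By Lemma 2, the form $f_I$ is nonzero at some assignment.

Keep the indices used by this assignment, and at least one index in each mode. The resulting subtuple does not satisfy $f_I$, so it is universal, as is $X^*$. For both $W$ and the corresponding subtensor, the restrictions of side $m$ are therefore exactly the values of $G$ on tuples of side $m$. Enlarge $C_1$ to exceed the side of this subtensor.

By (a), there is an $n\ge C_1$ with $n=O(\varepsilon^{-1}\log(2/\varepsilon))$ such that the random $W$ lies outside $\mathcal P$ with probability at least $1/2$. In that case, some choice of $C_1$ distinct sample numbers in each mode gives a subtensor outside $\mathcal P$. There are at most $n^{dC_1}$ such choices, and each is distributed as a random subtensor of side $C_1$. The probability in (b) is thus at least $n^{-dC_1}/2\ge(\varepsilon/2)^{C_2}$. $\square$

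## B. Technical Lemmas

We need an analogue of the minors of a matrix. A *form* of a given type has finitely many slots in each mode. Its variables are the *cells* $x_{\beta,j}$, where $j$ selects one slot in each mode of $S_\beta$. The form is a polynomial in the cells in which every monomial uses every slot exactly once. The determinant is an example.

An *assignment* gives each slot of mode $t$ an index in $[p_t]$, with repetitions allowed. It turns each cell into an entry of a tuple $T$. We say that $T$ *satisfies* the form if its value is zero for every assignment.

A *matching* $M$ is a set of cells with pairwise disjoint slots. The derivative $\partial_Mf$ with respect to these cells is a form on the remaining slots.

**Lemma 1 (Polarization).** *Let $P$ be a nonzero polynomial on tuples of a fixed type and size $n$. There is a nonzero form $f$, depending only on $P$, with the following property. If $P$ vanishes on all restrictions of $T$ of size $n$, then $T$ satisfies $f$.*

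**Lemma 2.** *An $R$-regular tuple satisfies no nonzero form with at most $R$ monomials.*

**Lemma 3.** *The following nonzero forms exist.*

*(a) For each type $I$, a form $f_I$ satisfied by every tuple of that type that is not universal.*

*(b) For each $R$ and each $S$ with $|S|\ge2$, a form satisfied by every tensor with mode set $S$ and partition rank at most $R$.*

*(c) For each non-free set $J$, a form $f_J$ satisfied by $X^J$ for every $X\in\mathcal P$ and every body.*

The next lemma is the source of stability.

**Lemma 4 (Stable pivot).** *For each $R$ and each $S$ with $|S|\ge2$, there is a constant $C$ with the following property. Let $H\ge2$ and $\tau\ge1/H$. Let $L$ have mode set $S$, partition rank at most $R$ and height at most $H$. Let $W$ have mode set $S$, entries in $[0,H]$ and average at most $\tau$.*

*Draw a random body with $C$ slots. With probability at least $H^{-C}$, there is a formula $F$ in the proper labels, of mode set $S$ and height at most $H^C$, such that for all $\kappa\ge1$ and all tensors $T_a$,*
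$$\ell(T_a-L^a)\le\kappa\big(\mathrm{avg}(W^a)+H^{-C}\big)\text{ for all }a\quad\Longrightarrow\quad\ell\big(F((T_a)_a)-L\big)\le C\kappa^d\tau.$$

**Lemma 5 (Small remainders).** *For each profile there is a constant $C$ with the following property. Let $H\ge2$ and $\tau\ge1/H$. Let $V$ be the value of a formula with mode set $S$ on a tuple of this profile, all of whose components have order less than $|S|$. If $\ell(V)\le\tau$ and $\mathrm{ht}(V)\le H$, then*
$$V=\sum_{k\le C}A_k\otimes B_k,\qquad \ell(A_k)\ell(B_k)\le C\tau,$$
*where all $A_k$ and $B_k$ have positive order and height at most $H^C$.*

### B.1 Proofs of Technical Lemmas

**Proof of Lemma 1.** The *weight* of a monomial records how often it uses each index $k$ of each mode $t$. Rescaling the rows of the restricting matrices shows that each weight component of $P$ also vanishes on the restrictions of $T$. We may thus replace $P$ by one fixed nonzero component, of weight $(w_{t,k})$.

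Create $w_{t,k}$ slots over index $k$ of mode $t$. Replace each variable of $P$ by the sum of the cells over it. Let $f$ be the part of the result that uses each slot exactly once. Identifying the slots over each index turns $f$ into $(\prod w_{t,k}!)\,P$, so $f\ne0$.

Given an assignment $\omega$, let row $k$ of $E_t$ be $\sum_js_{t,j}e_{\omega_t(j)}^\top$. The sum runs over the slots $j$ over $k$, and the $s_{t,j}$ are real parameters. The value of $P$ on this restriction of $T$ is the zero polynomial in the parameters. Its coefficient of $\prod s_{t,j}$ is the value of $f$ at $\omega$. $\square$

**Proof of Lemma 2.** Suppose $T$ satisfies such a form $f$. Among the nonzero derivatives $\partial_Mf$ that $T$ satisfies, including $f$ itself, choose $g$ with the fewest slots. It is not constant, and it has at most $R$ monomials.

Choose a cell $x_{\gamma,j}$ occurring in $g$ whose mode set $S$ has maximal size. By the minimality of $g$, the derivative $\partial g/\partial x_{\gamma,j}$ is nonzero at some assignment of the other slots. Fix that assignment, and let the indices in the slots $j$ run.

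A cell of $g$ that uses all the slots $j$ has mode set exactly $S$, by maximality. Every monomial without such a cell divides these slots among at least two cells. So the identity $g=0$ expresses $\sum_{\beta:S_\beta=S}c_\beta T_\beta$ as a sum of at most $R$ products, with $c_\gamma\ne0$. This contradicts regularity. $\square$

**Proof of Lemma 3.** In each part we construct a polynomial $P$ and apply Lemma 1.

(a) For $t=1,\dots,d$, define successively
$$c_t=\sum_{\beta:\max S_\beta=t}\ \prod_{s\in S_\beta\setminus\{t\}}n_s,\qquad n_t=c_t+m.$$
For a tuple $T$ of size $n$, let $\Gamma_t$ be the $n_t\times c_t$ matrix of all mode-$t$ fibers of the components with $\max S_\beta=t$. Its entries are distinct variables. So the product $P$ of the leading $c_t\times c_t$ minors of the $\Gamma_t$ is a nonzero polynomial.

We claim that $P(T)\ne0$ implies that $T$ is universal. Given a target tuple of side $m$, we choose matrices $E_1,\dots,E_d$ of rank $m$ in turn.

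Suppose $E_1,\dots,E_{t-1}$ have been applied. The mode-$t$ fibers of the components with $\max S_\beta=t$ are then the columns of $\Gamma_t$ times a block diagonal matrix. Its blocks are Kronecker products of the injective matrices $E_s^\top$. These fibers are therefore linearly independent, and there are at most $c_t$ of them.

Extend them by $m$ further independent vectors. Choose $E_t$ to send the fibers to the corresponding target fibers, and the extra vectors to a basis of $\mathbb R^m$. This proves the claim.

A tuple that is not universal has no universal restriction. So $P$ vanishes on all its restrictions of size $n$.

(b) Let $s=|S|$. The tensors of side $n$ and partition rank at most $R$ lie in the image of a polynomial map with at most $2^{s+1}Rn^{s-1}$ parameters. For $n>2^{s+1}R$ this number is less than $n^s$, so a nonzero polynomial $P$ vanishes on them. Restriction does not increase partition rank.

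(c) For some $n$, a nonzero polynomial $P$ vanishes on the image in Definition 2. Take $X\in\mathcal P(p)$, a body $\Omega$, and matrices $E_t\in\mathbb R^{n_t\times p_t}$. Restrict $X$ by the matrices whose rows are $e_{\Omega_t(1)}^\top,\dots,e_{\Omega_t(b)}^\top$ followed by the rows of $E_t$. The result lies in $\mathcal P(n+b)$. Its image under the map of Definition 2 is the restriction of $X^J$ by the $E_t$. Hence $P$ vanishes on that restriction. $\square$

**Proof of Lemma 4.** Let $f$ be the form from Lemma 3(b). It has the same number $k$ of slots in each mode of $S$. Scale it so that one coefficient equals $1$.

(*Step 1: choice of the derivative.*) For a matching $M$, let $\rho(M)=\mathbb E|\partial_Mf|^q$. The form is evaluated on $L$ at independent uniform indices. We have $\rho(\emptyset)=0$, and $\rho(M)=1$ for some matching with $k$ cells.

Choose $M^*$ to maximize $\tau^{|M|}\rho(M)$. Then $M^*\ne\emptyset$, and
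$$\rho:=\rho(M^*)\ge\tau^{k-|M^*|}\ge H^{-k}.$$
Pick a cell $e\in M^*$, and put $g=\partial_{M^*\setminus\{e\}}f$ and $h=\partial_eg$. Thus $\mathbb E|h|^q=\rho$. By maximality, every matching $M$ on the slots of $g$ satisfies
$$\tau^{|M|}\,\mathbb E|\partial_Mg|^q\le\tau\rho.\tag{B.1}$$

(*Step 2: choice of the body.*) Regard the slots of $e$ as running indices, and the other slots of $g$ as slots of the random body. The cell $e$ then represents $L$. Every other cell represents either a proper arm $L^a$ or an entry of the body. The value of $h$ depends only on the body.

Let $M$ range over the matchings that consist of proper arms, including the empty matching. Define
$$\Psi=\sum_M\ell(\partial_Mg)\prod_{a\in M}\mathrm{avg}(W^a).$$
Here $\partial_Mg$ is viewed as a tensor in the running indices that $M$ does not use.

The cells of $M$ and the form $\partial_Mg$ use disjoint slots. By independence and (B.1), the expectation of each summand over the body is
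$$\mathbb E|\partial_Mg|^q\cdot\mathrm{avg}(W)^{|M|}\le\tau\rho.$$
So $\mathbb E\Psi\le C'\tau\rho$, where $C'$ is the number of summands.

The random variable $|h|^q-\rho/4-\Psi/(4C'\tau)$ has mean at least $\rho/2$ and is at most $H^C$. It is therefore positive with probability at least $H^{-C}$, after enlarging $C$. On this event,
$$|h|^q\ge\rho/4,\qquad\Psi\le4C'\tau|h|^q.\tag{B.2}$$

(*Step 3: the formula.*) Fix such a body and substitute its entries into $g$. The result can be written as $h\cdot(x_e-F)$, where $F$ is a formula in the proper labels. By (B.2), its height is at most $H^C$.

Put $\Delta_a=T_a-L^a$. Since $g$ is multilinear in its slots, Taylor's formula gives the exact identity
$$h\cdot\big(L-F((T_a)_a)\big)=\sum_M\partial_Mg\otimes\bigotimes_{a\in M}\Delta_a.$$
Each $M$ has at most $d$ arms. Suppose $\ell(\Delta_a)\le\kappa(\mathrm{avg}(W^a)+\eta)$ for all $a$, with $\eta\le1$. Then (2.1) gives
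$$|h|^q\,\ell\big(L-F((T_a)_a)\big)\le C\kappa^d\big(\Psi+\eta H^C\big).$$
By (B.2), $\tau|h|^q\ge H^{-k-1}/4$. So $\eta H^C\le\tau|h|^q$ when $\eta$ is a small enough fixed power of $1/H$. Dividing by $|h|^q$ and using (B.2) again completes the proof. $\square$

**Proof of Lemma 5.** We use induction on the profile. If the formula is zero, there is nothing to prove. Otherwise, let $A$ be a component of largest order among those that occur in it, and let $U$ be its mode set. Write
$$V=A\otimes B+V_0,$$
where $B$ and $V_0$ are values of formulas in the other components. The tensor $B$ has the nonempty mode set $S\setminus U$. If $B=0$, delete $A$ and apply the induction hypothesis. Otherwise, rescale $A$ and $B$ so that $\mathrm{ht}(B)=1$.

We find a position $j$ with $B(j)\ne0$ such that $A'=V(\cdot,j)$ and $B'=B/B(j)$ satisfy
$$\ell(A')\ell(B')\le2\tau,\qquad\mathrm{ht}(B')\le2H^2.\tag{B.3}$$

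If $\ell(B)\le H^{-2}$, choose $j$ to maximize $|B(j)|$. Then $\mathrm{ht}(B')=1$ and $\ell(A')\ell(B')\le H\cdot H^{-2}\le\tau$.

If $\ell(B)>H^{-2}$, consider the positions with $|B(j)|^q\ge\ell(B)/2$. They contribute at least half of $\ell(B)$. The average of $\ell(V(\cdot,j))$ over all $j$ is at most $\tau$. So one of these positions satisfies
$$\frac{\ell(V(\cdot,j))}{|B(j)|^q}\le\frac{2\tau}{\ell(B)}.$$
This gives the first bound in (B.3). The second follows from $\mathrm{ht}(B')\le2/\ell(B)$.

Now subtract this product:
$$V'=V-A'\otimes B'=V_0-V_0(\cdot,j)\otimes B'.$$
The component $A$ has disappeared. Fixing $j$ in $V_0$ creates a new tensor only from a component whose mode set meets both $U$ and $S\setminus U$. Such a mode set cannot contain $U$, by the choice of $A$. So each new tensor has order less than $|U|$, and there is at most one for each old component.

Thus $V'$ is the value of a formula on a tuple of smaller profile. By (B.3) and (2.1), we have $\ell(V')\le C\tau$ and $\mathrm{ht}(V')\le H^C$. Apply the induction hypothesis to $V'$ and add back $A'\otimes B'$. Since $\mathrm{ht}(A')\le H$, this completes the proof. $\square$
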